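# The Value of Depth Beyond Two Symmetric Classes: A Geometric–Polynomial Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Does depth $O(\log(1/\epsilon))$ always bring a graph neural network within $\epsilon$ of the best that depth can offer? We answer this for Bayes-optimal message passing on the sparse contextual stochastic block model, with any number of classes, any class sizes, any positive connectivity matrix and any fraction of revealed labels. Let $\mathcal E(\ell)$ be the least error attainable at depth $\ell$. When the feature likelihood ratios have a positive density, as for non-degenerate Gaussian features, we prove that exactly two non-trivial behaviours are possible. Either $\mathcal E(\ell)-\mathcal E(\infty)\sim c\,\kappa_*^{\ell}$, where $\kappa_*<1$ is the Perron eigenvalue of an explicit operator, or $\kappa_*=1$ and $\mathcal E(\ell)-\mathcal E(\infty)\sim c\,\ell^{-1/k}$ for an integer $k\ge1$. The second case occurs at only finitely many label rates. Between them the limiting error is analytic, and at each of them it jumps if and only if $k$ is odd. Every $k$ occurs, already with two unequal classes and an arbitrarily small Kesten–Stigum ratio, so no polynomial in $1/\epsilon$ bounds the required depth in all models. A few labels remove the obstruction. For arbitrary features, $\ell$ layers with an extra $O(1/\ell)$ fraction of labels match infinitely many layers in log-loss, and this exponent is optimal.

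## 1 Introduction

A message-passing network with $\ell$ layers classifies a vertex from its neighbourhood of radius $\ell$. On a sparse random graph, the Bayes error $\mathcal E(\ell)$ of that observation bounds the performance of every such network, whatever its width or training. Belief propagation (BP) attains it. The curve $\ell\mapsto\mathcal E(\ell)$ therefore measures the statistical value of depth.

Baranwal [3] studied this question on the contextual stochastic block model (CSBM) [7] with two symmetric classes. For a linearized form of BP, he showed that the error saturates geometrically when the Kesten–Stigum ratio $\kappa$ is below one. He proposed $O(\log(1/\epsilon))$ layers as a design rule on both sides of the threshold. For exact BP he conjectured a rate set by a stability parameter of the informative fixed point. He left open the cases of many classes, revealed labels and unbalanced classes, and asked whether the picture below the threshold survives asymmetry. We take up these questions together:

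> *What are all the possible ways in which the optimal error on a sparse graph can approach its infinite-depth limit?*

### 1.1 Contributions

**Only two kinds of depth curve exist (Theorem 3.1).** Under a density assumption on the features, a number $\kappa_*\in(0,1]$ decides between
$$\mathcal E(\ell)-\mathcal E(\infty)\sim c\,\kappa_*^{\ell}\qquad\text{and}\qquad \mathcal E(\ell)-\mathcal E(\infty)\sim c\,\ell^{-1/k},\quad k\in\{1,2,\dots\}.$$
We assume no symmetry, no bound on the signal and no large degree. BP may have several fixed points.

**Slow curves occur exactly at phase transitions, which are finite in number (Theorem 3.3).** As a function of the label rate, $\mathcal E(\infty)$ is analytic outside the finite set where $\kappa_*=1$. At a point of that set, the integer $k$ also gives the critical exponents and determines whether the error jumps.

**Every polynomial rate occurs (Theorem 3.4).** For each $k$ there is a two-class model with arbitrarily small $\kappa$ on which every network needs order $\epsilon^{-k}$ layers. Polynomial depth is also needed in a planted partition model with standard Gaussian features (Proposition 3.5).

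**Labels can replace depth (Theorem 3.6).** With no assumption on the features, an extra $O(1/\ell)$ fraction of labels is worth as much in log-loss as all layers beyond the $\ell$-th. It follows that logarithmic depth suffices at almost every label rate.

### 1.2 Related work

**Optimal local classification.** Baranwal, Fountoulakis and Jagannath [4] connected local inference on the sparse CSBM with message-passing architectures. For two symmetric classes with side information, optimality of local BP was conjectured in [11, 15]. Abbe, Cornacchia, Gu and Polyanskiy [1] proved it, with geometric contraction, for $\kappa\notin(1,3.513)$. Yu and Polyanskiy [21] proved it for all $\kappa$, without a rate. Gu and Polyanskiy [8] treat the symmetric Potts model at low and high signal. These works prove uniqueness of the BP fixed point, which is false in the generality considered here.

**Phase transitions in semi-supervised learning.** Using the cavity method and simulations, Zhang, Moore and Zdeborová [23] predicted that with many classes the accuracy jumps at a critical label rate, where the convergence time of BP diverges. In large-degree limits, the recursion becomes scalar and multiple fixed points can be exhibited [5, 16, 19]. We obtain the structure of such transitions at every finite degree, in the presence of continuous features.

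**Channel comparison and coding.** Density evolution and its monotonicity under degradation are standard [17]. We also use the less-noisy order in the $\chi^2$ form of Makur and Polyanskiy [13]. It was applied to broadcasting on trees by Gu, Roozbehani and Polyanskiy [9]. The new point here is that one layer of BP is *strongly* positive for a version of this order, which yields a spectral gap.

Theorem 3.6 is a block-model analogue of the conjecture that iterative decoding takes a number of rounds inverse in the gap to capacity [12, 18]. Its proof combines sprinkling with an entropy pigeonhole of the kind used in pinning arguments [14]. Shaping a scalar recursion by mixing signal levels, as in Appendix A, is an idea from power allocation for superposition codes [10].

**Monotone maps.** Combining the Krein–Rutman theorem with a one-dimensional reduction is classical in nonlinear analysis [2, 6]. We follow that method once the required compactness and positivity are established.

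## 2 Model and preliminaries

### 2.1 The sparse CSBM and its local limit

Fix $q\ge2$, a positive probability vector $\pi$, and a symmetric matrix $A=(a_{ij})$ with entries in $[a_-,a_+]$, where $0<a_-<a_+$. The $n$ vertices receive i.i.d. labels $y_v\sim\pi$. Each pair $uv$ is an edge with probability $a_{y_uy_v}/n$. Each vertex draws a feature $X_v\sim\mathbb P_{y_v}$, and its label is revealed with probability $\alpha\in[0,1)$. All these choices are independent given the labels.

The local limit is the Galton–Watson tree with root $o$ in which a vertex of class $i$ has $\mathrm{Poi}(a_{ij}\pi_j)$ children of class $j$. The Kesten–Stigum ratio is $\kappa=\lambda_2^2/\lambda_1$, where $\lambda_1,\lambda_2$ are the two eigenvalues of $(a_{ij}\pi_j)$ of largest modulus.

Let $\Sigma\subset\mathbb R^q$ be the probability simplex. Let $x_\ell\in\Sigma$ be the posterior of $y_o$ given the tree, features and revealed labels up to depth $\ell$. This is a martingale, with limit $x_\infty$. Write $\mu_\ell$ for the law of $x_\ell$, and for $0\le\ell\le\infty$ put
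$$\mathcal E(\ell)=\mu_\ell(\mathrm{err}),\qquad H(\ell)=\mu_\ell(\mathrm{ent}),$$
where $\mathrm{err}(x)=1-\max_ix_i$ and $\mathrm{ent}(x)=-\sum_ix_i\log x_i$. These are the optimal error and log-loss at depth $\ell$. A subscript on $\mathcal E$ or $H$ indicates a parameter being varied.

### 2.2 Density evolution

Signed measures on $\Sigma$ carry the total variation norm. Let $\mathcal A$ be the set of those with $\int x\,d\mu=\pi$, and $\mathcal X$ the space of those with $\int x\,d\xi=0$. Let $\mathcal P\subset\mathcal A$ be the probability measures. Elements of $\mathcal X$ annihilate affine functions.

Let $\eta_0\in\mathcal P$ be the law of the posterior given one feature. Put
$$\iota=\sum_i\pi_i\delta_{e_i},\qquad \eta_\alpha=(1-\alpha)\eta_0+\alpha\iota .$$

Every function on $\Sigma$ is extended to $\mathbb R_+^q$ by $f(cx)=cf(x)$, and $\odot$ is the coordinatewise product. Define
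$$(T_\xi\nu)(f)=\iint f(z\odot Ax)\,\nu(dz)\,\xi(dx),\qquad Q\mu=e^{T_\mu}\tilde\eta_\alpha, \tag{1}$$
where $\tilde\eta_\alpha(f)=\int f(z\odot e^{-A\pi})\,\eta_\alpha(dz)$ and $e^{-A\pi}$ is taken coordinatewise. Lemma 4.1 shows that $\mu_{\ell+1}=Q\mu_\ell$. The number that governs depth is
$$\kappa_*=\text{the spectral radius of }\ \xi\mapsto T_\xi\mu_\infty\ \text{ on }\mathcal X .$$

### 2.3 Assumptions

**Assumption 1 (not used in Theorem 3.6).** The matrix $A$ has rank at least two, and $\eta_0$ has an almost everywhere positive density on $\Sigma$.

The rank condition only removes a trivial case: if $A$ has rank one, then $x_\ell=x_1$ for all $\ell\ge1$.

**Example 2.1 (Gaussian mixture).** The density condition holds for $\mathbb P_i=N(\zeta\mathbf m_i,I)$ with $\zeta>0$ and affinely independent $\mathbf m_1,\dots,\mathbf m_q$. In the coordinates $\log(x_i/x_q)$, the measure $\eta_0$ is a mixture of non-degenerate Gaussians. Their means are affine in $\zeta^2$ and their covariance is proportional to $\zeta^2$. Hence $\eta_0$ is an analytic $L^1$-valued function of $\zeta^2$.

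## 3 Main results

Constants $c$ are positive, depend on the model, and may differ between formulas.

### 3.1 The dichotomy

**Theorem 3.1 (classification of depth curves).** Under Assumption 1, $0<\kappa_*\le1$, and as $\ell\to\infty$:

1. If $\kappa_*<1$, then $\mathcal E(\ell)-\mathcal E(\infty)\sim c\,\kappa_*^\ell$.
2. If $\kappa_*=1$, then $\mathcal E(\ell)-\mathcal E(\infty)\sim c\,\ell^{-1/k}$ for an integer $k\ge1$.

The same holds for $H$, with the same $\kappa_*$ and $k$.

In the second case we call the model *critical of order $k$*.

**Corollary 3.2 (necessary and sufficient depth).** As $\epsilon\to0$, the least $\ell$ with $\mathcal E(\ell)\le\mathcal E(\infty)+\epsilon$ equals
$$\frac{\log(1/\epsilon)}{\log(1/\kappa_*)}+O(1)\quad\text{if }\kappa_*<1,\qquad\qquad (c+o(1))\,\epsilon^{-k}\quad\text{if }\kappa_*=1 .$$

### 3.2 Critical points are isolated

We consider two families satisfying Assumption 1, with all other parameters fixed:

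- **(L)** the label rate $t=\alpha\in[0,1)$ varies;
- **(G)** the feature strength $t=\zeta^2\in(0,\infty)$ of Example 2.1 varies.

**Theorem 3.3 (phase transitions).** The set of critical $t$ is finite in family (L), and finite in every compact interval in family (G). Outside this set, $\mathcal E_t(\infty)$ is real-analytic. Let $t_c$ be critical of order $k$.

1. If $k$ is even, $\mathcal E_t(\infty)$ is continuous at $t_c$. If $k$ is odd, it is left-continuous and $\lim_{t\downarrow t_c}\mathcal E_t(\infty)<\mathcal E_{t_c}(\infty)$.
2. If $t_c>0$, then as $t\uparrow t_c$,
$$\mathcal E_t(\infty)-\mathcal E_{t_c}(\infty)\sim c\,(t_c-t)^{1/(k+1)},\qquad 1-\kappa_*(t)\sim c\,(t_c-t)^{k/(k+1)} .$$

The same holds for $H$.

### 3.3 Every order occurs

**Theorem 3.4 (no polynomial bound on depth).** Let $k\ge1$, $\kappa_0>0$ and $\alpha\in[0,1)$. There is a two-class CSBM with label rate $\alpha$ that satisfies Assumption 1, has the same expected degree in both classes, has $\kappa<\kappa_0$, and is critical of order exactly $k$.

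The classes in this example are unbalanced, and the features are Gaussian with an observed, vertex-dependent signal level. So for optimal message passing, geometric saturation below the Kesten–Stigum threshold does not survive asymmetry. It also fails for many balanced classes.

**Proposition 3.5 (planted partition).** Take
$$\pi_i=\tfrac1q,\qquad a_{ij}=\Delta\big(1+\gamma(q\mathbf 1_{i=j}-1)\big),\qquad \kappa=\gamma^2\Delta=\tfrac{4\log q}{q},\qquad \mathbb P_i=N(e_i,I_q).$$
For all large $q$, and all $\Delta$ large enough depending on $q$, some label rate in $[\frac18,\frac45]$ is critical of odd order.

These two results are proved in Appendices A and B.

### 3.4 Arbitrary features: trading labels for depth

**Theorem 3.6 (exchange rate).** Let the feature laws be arbitrary, possibly discrete or uninformative. Put $\Lambda=a_+(a_+-a_-)^2/(2a_-^2)$.

1. For $\ell\ge1$ and $0\le\delta\le\alpha$,
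$$H_\alpha(\ell)\le H_{\alpha-\delta}(\infty)\quad\text{if }\ \delta\ge\frac{\Lambda\log q}{\ell},\qquad\qquad \mathcal E_\alpha(\ell)\le\mathcal E_{\alpha-\delta}(\infty)\quad\text{if }\ \delta^2\ge\frac{a_+\Lambda\log q}{\ell}.$$
2. Let $\tau>0$. For all $\alpha$ outside a set of Lebesgue measure at most $\tau$, and all $\ell\ge0$,
$$2\big(\mathcal E_\alpha(\ell)-\mathcal E_\alpha(\infty)\big)^2\le H_\alpha(\ell)-H_\alpha(\infty)\le\Big(1+\frac{\tau}{2\Lambda\log q}\Big)^{-\ell}\log q .$$

**Remark 3.7 (the exponent for log-loss is optimal).** Take the model of Theorem 3.4 with $\alpha>0$. By Theorems 3.1 and 3.3, the inequality $H_\alpha(\ell)\le H_{\alpha-\delta}(\infty)$ forces $\delta\ge c\,\ell^{-1-1/k}$. Since $k$ is arbitrary, $1/\ell$ cannot be replaced by a faster power valid for all models.

**Remark 3.8 (finite graphs).** For fixed $\ell$, the $\ell$-neighbourhood of a random vertex converges in total variation to that of the tree. Hence every classifier based on this neighbourhood has error at least $\mathcal E(\ell)-o_n(1)$, and BP attains this. Thus $\mathcal E(\infty)$ is the infimum of the limiting errors of bounded-depth networks. We do not claim that it equals the Bayes error given the whole graph.

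## 4 Proofs

### 4.1 Preliminary lemmas

**Lemma 4.1 (the recursion).** We have $\mu_0=\eta_\alpha$ and $\mu_{\ell+1}=Q\mu_\ell$. The map $Q$ is analytic, preserves $\mathcal A$ and $\mathcal P$, and has derivative $DQ(\mu)\xi=T_\xi Q\mu$. In particular,
$$Q\mu'-Q\mu=T_{\mu'-\mu}\,\nu,\qquad \nu=\int_0^1Q\big(\mu+r(\mu'-\mu)\big)\,dr. \tag{2}$$
On $\mathcal A$, the dependence on the label rate is $Q_\alpha\mu=(1-\alpha)Q_0\mu+\alpha\iota$. Also $T_\xi\iota=0$ for $\xi\in\mathcal X$.

*Proof.* A posterior with law $\mu\in\mathcal P$ has law $x_j\mu(dx)/\pi_j$ given class $j$. So, given $y_o=i$, the posteriors that the children compute from their own subtrees form a Poisson process of intensity $(Ax)_i\,\mu(dx)$. The joint law of $y_o=i$, the root's own posterior $z$, and $n$ children is
$$z_i\,e^{-(A\pi)_i}\,\frac1{n!}\prod_{j=1}^n(Ax^{(j)})_i\ \ \eta_\alpha(dz)\prod_{j=1}^n\mu(dx^{(j)}).$$
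The new posterior is this vector in $i$, normalized. Integrating $f$ of it gives the $n$-th term of the exponential series in (1).

The operators $T_\xi$ commute, are linear in $\xi$, and satisfy $\|T_\xi\|\le a_+\|\xi\|$. This gives analyticity and the derivative. The remaining claims follow from two identities:
$$\int x\,d(T_\xi\nu)=\Big(\int z\,d\nu\Big)\odot A\int x\,d\xi,\qquad T_\xi\delta_{e_i}=\Big(A\int x\,d\xi\Big)_i\delta_{e_i}.\qquad\square$$

We use two orders. Let $\mathcal R$ be the class of continuous concave functions on $\Sigma$ that vanish at the vertices. It contains err and ent. For $w\in(0,\infty)^q$ and $v,g\in\mathbb R^q$, put
$$f_{w,v}(x)=\frac{\langle v,x\rangle^2}{\langle w,x\rangle},\qquad V_{w,g}(x)=\min_{c\in\mathbb R}\sum_iw_ix_i(g_i-c)^2=\sum_iw_ig_i^2x_i-f_{w,w\odot g}(x).$$
Let $\mathcal V\subset\mathcal R$ be the class of all $V_{w,g}$. For $\xi\in\mathcal X$, write:

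- $\xi\ge_{\rm B}0$ if $\xi(R)\le0$ for all $R\in\mathcal R$. Equivalently, $\xi(f)\ge0$ for all continuous convex $f$.
- $\xi\ge_{\rm ln}0$ if $\xi(V)\le0$ for all $V\in\mathcal V$. Equivalently, $\xi(f_{w,v})\ge0$ for all $w,v$.

Applied to differences in $\mathcal P$, these are the Blackwell and less-noisy orders. Observing more increases the law of the posterior in both.

Two elementary identities will be used. Since $A$ is symmetric,
$$f_{w,v}(z\odot Ax)=f_{A(z\odot w),\,A(z\odot v)}(x). \tag{3}$$
If $\mathbb E[x'\mid x]=x$ and $\bar g=\langle v,x\rangle/\langle w,x\rangle$, then expanding the square gives
$$\mathbb Ef_{w,v}(x')-\mathbb Ef_{w,v}(x)=\mathbb E\,\frac{\langle v-\bar gw,\,x'\rangle^2}{\langle w,x'\rangle}. \tag{4}$$

**Lemma 4.2 (monotonicity).** On $\mathcal P$, the map $Q$ preserves both orders. If $\xi\ge_{\rm ln}0$, then $\xi(\mathrm{ent})\le0$.

*Proof.* If $f$ is convex, so is $x\mapsto f(z\odot Ax)$. With (3), this shows that $\xi\mapsto T_\xi\nu$ preserves both cones for $\nu\in\mathcal P$. Now apply (2).

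For the entropy, the formula $x_i\log x_i=\int_0^\infty\big(\frac{x_i}{1+s}-1+\frac{s}{x_i+s}\big)ds$ gives
$$\xi(x_i\log x_i)=\int_0^\infty s\,\xi(f_{e_i+s\mathbf 1,\mathbf 1})\,ds\ge0.\qquad\square$$

Assumption 1 is in force until the end of Section 4.3. Call $\nu\in\mathcal P$ *regular* if $\nu=(1-\alpha)\nu_0+\alpha\iota$, where $\nu_0$ has an almost everywhere positive density.

**Lemma 4.3 (smoothing).**

1. For $\mu,\mu'\in\mathcal P$, the measure $Q\mu$ and the measure $\nu$ in (2) are regular.
2. For regular $\nu$, the operator $\xi\mapsto T_\xi\nu$ is compact on $\mathcal X$.
3. If $\mu^{(n)}\to\mu$ weakly in $\mathcal P$, then $Q\mu^{(n)}\to Q\mu$ in norm.
4. We have $\mu_\ell\to\mu_\infty$ in norm, and $\mu_\infty$ is the $\ge_{\rm B}$-least fixed point of $Q$ in $\mathcal P$.

*Proof.* In the coordinates $\log(z_i/z_q)$, the operator $T_{\delta_x}$ multiplies by the bounded weight $\langle z,Ax\rangle$ and then translates by a vector depending continuously on $x$. So for $\nu_0\in L^1$, the map $x\mapsto T_{\delta_x}\nu_0$ is continuous from the compact set $\Sigma$ into $L^1$. Moreover
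$$T_\xi\nu_0=\int T_{\delta_x}\nu_0\ \xi(dx).$$
This proves part 2, since $T_\xi\iota=0$. It also shows that all terms of the series for $Q_0\mu$ have densities. The zeroth term has a positive density, which proves part 1.

Under weak convergence, the same formula gives $T_{\mu^{(n)}}\to T_\mu$ strongly on $L^1$, with norms at most $a_+$. Summing the series proves part 3.

Martingale convergence and part 3 give $\mu_\ell\to\mu_\infty=Q\mu_\infty$ in norm. Any fixed point $\mu\in\mathcal P$ satisfies $\mu=Q\mu\ge_{\rm B}\mu_0$. By Lemma 4.2, $\mu\ge_{\rm B}\mu_\ell$ for all $\ell$. $\square$

The spectral gap will come from a third cone, which records the less-noisy order as seen across one edge. For $p\in\mathbb R_+^q\setminus\{0\}$ and $v\in\mathbb R^q$, define
$$J_\xi(p,v)=\xi(f_{Ap,Av}),\qquad \mathcal K=\{\xi\in\mathcal X:J_\xi\ge0\},\qquad \mathcal N=\{\xi\in\mathcal X:J_\xi\equiv0\}.$$
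The cone $\mathcal K$ is closed and contains every $\xi\ge_{\rm ln}0$. We have $J_\xi(p,v)=-\xi(V_{w,g})$ with $w=Ap$ and $g_i=(Av)_i/(Ap)_i$. By homogeneity and invariance under adding constants to $g$, membership in $\mathcal K$ can be tested on the compact set
$$\Omega=\Big\{(w,g):\ w\in A\Sigma,\ \ w\odot g\in\operatorname{range}A,\ \ \sum_ig_i=0,\ \ |g|=1\Big\}.$$
This set is non-empty because $A$ has rank at least two. The element
$$\xi^\sharp=\iota-\delta_\pi$$
satisfies $\xi^\sharp(V_{w,g})<0$ on $\Omega$, so none of the testing functionals is zero. By compactness,
$$\xi\in\operatorname{int}\mathcal K\iff\xi(V_{w,g})<0\ \text{ for all }(w,g)\in\Omega. \tag{5}$$

**Lemma 4.4 (one layer is strongly positive).** Let $\nu$ be regular.

1. If $\xi\in\mathcal N$, then $T_\xi\nu=0$.
2. If $\xi\in\mathcal K\setminus\mathcal N$, then $T_\xi\nu\in\operatorname{int}\mathcal K$.
3. If $\xi\in\operatorname{int}\mathcal K$ and $\xi\ge_{\rm B}0$, then $(T_\xi\nu)(\mathrm{err})<0$ and $(T_\xi\nu)(\mathrm{ent})<0$.

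*Proof.* By (3),
$$(T_\xi\nu)(f_{w,v})=\int J_\xi(z\odot w,\,z\odot v)\,\nu(dz). \tag{6}$$

(1) Taking $v=\mathbf 1$ shows that $T_\xi\nu$ annihilates $1/\langle w,x\rangle$ for every $w>0$. Differentiating at $w=\mathbf 1$ shows that all its moments vanish.

(2) By (6), $T_\xi\nu\in\mathcal K$. Suppose that (5) fails for $T_\xi\nu$ at some $(w,g)\in\Omega$. The integrand in (6) is continuous and non-negative, and $\nu$ has full support. Hence $J_\xi(p,p\odot g)=0$ for every $p$. Consider
$$\Phi(p)=\int\langle p,Ax\rangle\log\langle p,Ax\rangle\,\xi(dx),\qquad \nabla\Phi(p)=\int Ax\,\log\langle p,Ax\rangle\,\xi(dx).$$
Since $A$ has positive entries, $\Phi$ is smooth near $\mathbb R_+^q\setminus\{0\}$. Its gradient is invariant under scaling of $p$, because $\xi\in\mathcal X$. Its Hessian is the positive semidefinite form $J_\xi(p,\cdot)$, which therefore has $p\odot g$ in its kernel. It follows that $\nabla\Phi(p\odot e^{rg})$ does not depend on $r\in\mathbb R$.

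Let $I_+$ and $I_-$ be the sets where $g$ is maximal and minimal. They are disjoint. Letting $r\to\pm\infty$ and rescaling gives, for every $p>0$,
$$\nabla\Phi(p)=\nabla\Phi(p\odot\mathbf 1_{I_+})=\nabla\Phi(p\odot\mathbf 1_{I_-}).$$
Given $p,p'>0$, choose a positive vector that agrees with $p$ on $I_+$ and with $p'$ on $I_-$. This shows that $\nabla\Phi(p)=\nabla\Phi(p')$. So $J_\xi\equiv0$, a contradiction.

(3) We have
$$-(T_\xi\nu)(\mathrm{err})=\int\xi\big(\max_iz_i(Ax)_i\big)\,\nu(dz).$$
The integrand is continuous and non-negative. If the integral were zero, the integrand would vanish for all $z\ge0$. Choose non-proportional rows $i,j$ of $A$ and take $z=e_i+re_j$. Then $\xi\big(((Ax)_i-r(Ax)_j)_+\big)=0$ for all $r>0$. Integrating in $r$ gives $J_\xi(e_j,e_i)=0$, contrary to (5).

For the entropy, fix $(w,g)\in\Omega$. By strong concavity, $\mathrm{ent}-cV_{w,g}\in\mathcal R$ for small $c>0$. Since $T_\xi\nu\ge_{\rm B}0$, part 2 gives $(T_\xi\nu)(\mathrm{ent})\le c\,(T_\xi\nu)(V_{w,g})<0$. $\square$

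We use the strong Krein–Rutman theorem [22, Theorem 7.C]. Let a real Banach space be ordered by a closed convex cone that contains no line and has non-empty interior. Suppose that a compact linear operator maps every non-zero element of the cone into the interior. Then its spectral radius is a positive, algebraically simple eigenvalue, and the rest of its spectrum has smaller modulus. The eigenvector lies in the interior, and the adjoint eigenvector is positive on every non-zero element of the cone.

**Lemma 4.5 (spectral gap).** Let $\mu\in\mathcal P$ be a fixed point of $Q$. Let $\rho$ be the spectral radius of $L=DQ(\mu)$ on $\mathcal X$. Then $\rho>0$, and there are $u\in\operatorname{int}\mathcal K$ and $\varphi\in\mathcal X^*$ such that
$$Lu=\rho u,\qquad \varphi L=\rho\varphi,\qquad\varphi(u)=1,\qquad \varphi=0\text{ on }\mathcal N,\qquad \varphi>0\text{ on }\mathcal K\setminus\mathcal N .$$
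On $\mathcal Y=\ker\varphi$, the spectral radius of $L$ is less than $\rho$.

*Proof.* We have $L\xi=T_\xi\mu$, and $\mu$ is regular. By Lemmas 4.3 and 4.4, $L$ vanishes on $\mathcal N$. It induces an operator $\bar L$ on $\mathcal X/\mathcal N$ that satisfies the Krein–Rutman hypotheses for the cone $\mathcal K/\mathcal N$. Let $\rho$ be the Perron eigenvalue of $\bar L$, and let $\varphi$ be the lift of its adjoint eigenvector. Put $u=Lu'/\rho$, where $u'$ represents its eigenvector.

Writing $\bar\xi$ for the class of $\xi$, we have $\|L^{n+1}\xi\|\le\|L\|\,\|\bar L^n\bar\xi\|$. This transfers the gap to $\mathcal Y$ and shows that $\rho$ is also the spectral radius of $L$. $\square$

We give $\mathcal Y$ an equivalent norm in which $\|L|_{\mathcal Y}\|=\theta<\rho$.

**Remark 4.6 (a formula for two classes).** Let $M_n=\operatorname{diag}(z_n)A\cdots\operatorname{diag}(z_1)A$, with $z_j$ i.i.d. of law $\mu_\infty$. Iterating (6) gives $\kappa_*^nJ_u(p,v)=\mathbb EJ_u(M_np,M_nv)$. For $q=2$, (5) gives $J_u(p,v)\asymp\det(p,v)^2/|p|^3$. Hence
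$$\kappa_*^n\asymp\mathbb E\big[\det(M_n)^2/\|M_n\|^3\big].$$
This retains the dependence along a path that is neglected in the annealed ratio $\kappa_{\rm BP}$ of [3].

### 4.2 Proof of Theorem 3.1

Apply Lemma 4.5 at $\mu_\infty$, so that $\rho=\kappa_*$. Put $\xi_\ell=\mu_\infty-\mu_\ell\ge_{\rm B}0$ and $s_\ell=\varphi(\xi_\ell)$. By (2) and Lemma 4.3,
$$\xi_{\ell+1}=L_\ell\xi_\ell,\qquad \|L_\ell-L\|=O(\|\xi_\ell\|)\to0, \tag{7}$$
where $L_\ell\xi=T_\xi\nu_\ell$ for a regular $\nu_\ell$.

*Step 1: the limit is not reached at finite depth.* Suppose that $\xi_0\in\mathcal N$. Then $\mu_1-\mu_0\in\mathcal N$ by Jensen's inequality. By (4), $Ax_1$ is almost surely parallel to $Ax_0$.

Consider the event that the root has one child and neither label is revealed. It shows that $A(z\odot e^{-A\pi}\odot Ax)$ is parallel to $Az$ for almost all $z,x\in\Sigma$, and hence for all. Take $z=(e_i+e_j)/2$, where columns $i,j$ of $A$ are independent. Then $(Ax)_i/(Ax)_j$ is constant in $x$, which is a contradiction.

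By Lemma 4.4, $\xi_\ell\in\operatorname{int}\mathcal K$ and $s_\ell>0$ for all $\ell\ge1$.

*Step 2: the orbit arrives along $u$.* Fix $\rho'\in(\theta,\rho)$. Since $u$ is interior, $L_\ell u-\rho'u\in\mathcal K$ for all $\ell\ge\ell_0$, for some $\ell_0\ge1$. Also $\xi_{\ell_0}-cu\in\mathcal K$ for some $c>0$. Each $L_\ell$ preserves $\mathcal K$, so by induction $\xi_\ell-c(\rho')^{\ell-\ell_0}u\in\mathcal K$. Therefore
$$s_\ell\ge c\,(\rho')^{\ell-\ell_0}. \tag{8}$$
Since $s_\ell\to0$ and $\rho'$ is arbitrary, $\rho\le1$.

Write $\xi_\ell=s_\ell u+\xi_\ell^\perp$ with $\xi_\ell^\perp\in\mathcal Y$. By (7),
$$s_{\ell+1}=\rho s_\ell+o(\|\xi_\ell\|),\qquad\|\xi_{\ell+1}^\perp\|\le\theta\|\xi_\ell^\perp\|+o(\|\xi_\ell\|).$$
Fix $\delta>0$. If $\|\xi_\ell^\perp\|>\delta s_\ell$ for all large $\ell$, then $s_\ell\le(\theta+o(1))^\ell$, contrary to (8). So $\|\xi_\ell^\perp\|\le\delta s_\ell$ for arbitrarily large $\ell$. Since $\theta<\rho$, this inequality passes from $\ell$ to $\ell+1$ once $\ell$ is large. Hence
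$$\xi_\ell=s_\ell\,(u+o(1)).$$

In particular $u\ge_{\rm B}0$. Lemma 4.4(3), applied to $\rho u=T_u\mu_\infty$, gives
$$u(\mathrm{err})<0,\qquad u(\mathrm{ent})<0. \tag{9}$$
So $\mathcal E(\ell)-\mathcal E(\infty)$ and $H(\ell)-H(\infty)$ are asymptotic to positive multiples of $s_\ell$.

*Step 3: the case $\rho<1$.* By (7), $s_{\ell+1}=\rho s_\ell(1+O(s_\ell))$. Thus $s_\ell$ is summable, and $s_\ell/\rho^\ell$ has a positive limit.

*Step 4: the case $\rho=1$.* The operator $L-I$ is invertible on $\mathcal Y$. The analytic implicit function theorem gives analytic functions $m^\perp(s)\in\mathcal Y$ and $b(s)\in\mathbb R$, both $O(s^2)$, such that
$$m(s)=\mu_\infty-su+m^\perp(s)\qquad\text{satisfies}\qquad Qm(s)=m(s)+b(s)u .$$
Every $\mu\in\mathcal A$ near $\mu_\infty$ can be written as $m(s)+r$, with $s=\varphi(\mu_\infty-\mu)$ and $r\in\mathcal Y$. Put $d=|s|+\|r\|$. Then
$$Q\mu=m(s)+b(s)u+Lr+O(d\|r\|). \tag{10}$$
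The derivative of $m^\perp$ is $O(s)$, so the coordinates $(s',r')$ of $Q\mu$ satisfy
$$s'=s-b(s)+O(d\|r\|),\qquad\|r'\|\le\theta\|r\|+O\big(d\,|b(s)|+d\|r\|\big). \tag{11}$$
Along the orbit $(s_\ell,r_\ell)$, Step 2 gives $d_\ell\sim s_\ell$ and $s_{\ell+1}/s_\ell\to1$.

Suppose that $b\equiv0$. Then $\|r_\ell\|$ decays geometrically and $s_{\ell+1}/s_\ell=1+O(\|r_\ell\|)$. This is impossible for a positive sequence tending to zero. So, by analyticity,
$$b(s)=b_0s^{k+1}+O(s^{k+2}),\qquad b_0\ne0,\quad k\ge1 .$$
By (11), the ratio $z_\ell=\|r_\ell\|/s_\ell^{k+1}$ satisfies $z_{\ell+1}\le(\theta+o(1))z_\ell+o(1)$, so it tends to zero. Therefore
$$s_{\ell+1}=s_\ell-(b_0+o(1))\,s_\ell^{k+1}.$$
This forces $b_0>0$, and $s_{\ell+1}^{-k}-s_\ell^{-k}\to kb_0$. Hence $s_\ell\sim(kb_0\ell)^{-1/k}$. $\square$

The same coordinates let us read off the order from approximate fixed points.

**Lemma 4.7.** Let the model be critical of order $k$, and let $\xi\in\mathcal X$ satisfy $\varphi(\xi)>0$. Suppose that $\mu\to\mu_\infty$ in $\mathcal A$ along a family with $Q\mu-\mu=h\,(\xi+o(1))$ for scalars $h$. Then, with $s=\varphi(\mu_\infty-\mu)$,
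$$h=\Big(\frac{b_0}{\varphi(\xi)}+o(1)\Big)s^{k+1},\qquad\mu_\infty-\mu=s\,(u+o(1)).$$

*Proof.* By (10), $h(\xi+o(1))=b(s)u+(L-I)r+o(\|r\|)$. Projecting on $\mathcal Y$ gives $\|r\|=O(|h|)$. Applying $\varphi$ then gives $b(s)=h(\varphi(\xi)+o(1))$. Both claims follow. $\square$

### 4.3 Proof of Theorem 3.3

In both families, $Q_t\mu$ is jointly analytic, and $\mu_\infty^t$ increases with $t$ in the Blackwell order. We use the following consequence of Lemma 4.3(3) and the weak compactness of $\mathcal P$. If $t_n\to t$, then a subsequence of $\mu_\infty^{t_n}$ converges in norm to a fixed point of $Q_t$ in $\mathcal P$.

*Step 1: transversality.* We claim that $\partial_tQ_t\mu\in\operatorname{int}\mathcal K$ for $\mu\in\mathcal P$. By (5), it suffices to show that $\partial_t(Q_t\mu)(V_{w,g})<0$ for non-constant $g$. In family (L) this follows from $(Q_t\mu)(V)=(1-t)(Q_0\mu)(V)$.

In family (G), $(Q_t\mu)(V_{w,g})/\langle w,\pi\rangle$ is the minimum mean squared error for estimating $g_y$ under the prior proportional to $w\odot\pi$. The observation is $t\mathbf m_y+B_t$, with $B$ a Brownian motion, together with side information that does not depend on $t$. By the filtering equation [20], the conditional mean of $g_y$ has differential $\operatorname{Cov}_t(g_y,\mathbf m_y)\cdot d\tilde B_t$, where $\tilde B$ is the innovation Brownian motion. So the error has derivative $-\mathbb E|\operatorname{Cov}_t(g_y,\mathbf m_y)|^2$. At an interior posterior $x$, this covariance equals $\sum_ix_i(g_i-\langle g,x\rangle)\mathbf m_i$. It is non-zero by affine independence, which proves the claim.

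*Step 2: critical points do not accumulate.* Suppose that distinct critical points $t_n$ converge to a parameter $t_0$ of the family. Pass to a subsequence with $\mu_\infty^{t_n}\to\mu^\circ$. The spectral radius is continuous on compact operators, so $L=DQ_{t_0}(\mu^\circ)$ has spectral radius one. Apply Lemma 4.5 at $\mu^\circ$.

Let $F(t,\mu)=Q_t\mu-\mu$. By Step 1, $\varphi(\partial_tF)>0$, so $DF(t_0,\mu^\circ)$ maps $\mathbb R\times\mathcal Y$ isomorphically onto $\mathcal X$. The nearby zeros of $F$ therefore form an analytic curve $(\hat t(s),\hat\mu(s))$, parametrized by $s=\varphi(\mu^\circ-\mu)$. At each of its points, the kernel of $DF$ is spanned by the tangent.

At $(t_n,\mu_\infty^{t_n})$, this kernel contains $(0,u_n)$, where $u_n$ is the Perron eigenvector. So $\hat t'$ vanishes along a sequence of distinct points tending to $0$. Then $\hat t$ is constant, contradicting the choice of the $t_n$.

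In family (L) we also have $\kappa_*\le a_+(1-t)$, because $T_\xi\iota=0$. So there are no critical points near $t=1$, and the critical set is finite.

*Step 3: continuity.* As $t\uparrow t_0$, every limit point of $\mu_\infty^t$ is a fixed point below $\mu_\infty^{t_0}$. By Lemma 4.3(4), it equals $\mu_\infty^{t_0}$. Thus $\mu_\infty^t$ is left-continuous.

Call a closed bounded neighbourhood $U\subset\mathcal A$ of $\mu_\infty^{t_0}$ a *trap* if $Q_{t_0}U$ is at positive distance from the complement of $U$. For $t$ near $t_0$, we then have $Q_tU\subset U$. Also $\mu_\ell^t\in U$ for some fixed $\ell$, by continuity at finite depth. So $\mu_\infty^t\in U$, and arbitrarily small traps imply continuity at $t_0$.

If $\kappa_*<1$, small balls in a suitable equivalent norm are traps. Continuity and the implicit function theorem then give analyticity near $t_0$.

If $t_0$ is critical of even order $k$, take $U=\{|s|\le\epsilon,\ \|r\|\le\epsilon^{k+1}\}$. The function $s-b(s)$ is increasing near zero, and $k+1$ is odd. So on $U$, (11) gives
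$$|s'|\le\epsilon-b_0\epsilon^{k+1}+O(\epsilon^{k+2}),\qquad\|r'\|\le\theta\epsilon^{k+1}+O(\epsilon^{k+2}).$$
Hence $U$ is a trap for small $\epsilon$.

*Step 4: behaviour at a critical point.* Let $\mu$ be a fixed point of $Q_t$, with $(t,\mu)\to(t_c,\mu_\infty^{t_c})$. Then $Q_{t_c}\mu-\mu=(t_c-t)(\partial_tQ+o(1))$. Lemma 4.7 and Step 1 give
$$t_c-t=(c+o(1))\,s^{k+1},\qquad\mu_\infty^{t_c}-\mu=s\,(u+o(1)). \tag{12}$$
As $t\uparrow t_c$, this applies to $\mu=\mu_\infty^t$, and $s\ge0$ by monotonicity. With (9), it gives the exponent $1/(k+1)$.

Next differentiate $F=0$ along the curve of Step 2, constructed now at $(t_c,\mu_\infty^{t_c})$. Apply the adjoint Perron eigenvector $\varphi_t$ at $t=\hat t(s)<t_c$. It converges to $\varphi$ after normalization, because the eigenvalue is simple and isolated. We obtain
$$(1-\kappa_*(t))\,\varphi_t(\hat\mu'(s))=\hat t'(s)\,\varphi_t(\partial_tQ).$$
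Here $\varphi_t(\hat\mu'(s))\to-1$. Also $\hat t'(s)\sim-cs^k$, by (12) and analyticity. This gives the exponent $k/(k+1)$.

Finally, let $k$ be odd. By (12), $Q_t$ has no fixed point near $\mu_\infty^{t_c}$ when $t$ is slightly larger than $t_c$. So a limit point $\mu_+$ of $\mu_\infty^t$ as $t\downarrow t_c$ is a different fixed point of $Q_{t_c}$. The difference $\xi=\mu_+-\mu_\infty^{t_c}\ge_{\rm B}0$ is non-zero, and (2) gives $\xi=T_\xi\nu$ with $\nu$ regular. The three parts of Lemma 4.4 give, in turn, $\xi\notin\mathcal N$, then $\xi\in\operatorname{int}\mathcal K$, and then $\xi(\mathrm{err})<0$ and $\xi(\mathrm{ent})<0$. $\square$

### 4.4 Proof of Theorem 3.6

Fix $\alpha$ and $\ell\ge1$. Put
$$D_\ell=H(\ell-1)-H(\ell)=\mathbb E\,\mathrm{KL}(x_\ell\|x_{\ell-1}),\qquad h=Ax_{\ell-1},\qquad h'=Ax_\ell .$$
Pinsker's inequality gives
$$\mathbb E\|h'-h\|_\infty^2\le\tfrac12(a_+-a_-)^2D_\ell. \tag{13}$$

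*Step 1: a small entropy gain bounds the relative gain in every risk.* We claim that
$$\mu_{\ell+1}(R)\ge(1-\delta)\,\mu_\ell(R) \tag{14}$$
holds for all $R\in\mathcal V$ if $\delta\ge\Lambda D_\ell$, and for all $R\in\mathcal R$ if $\delta\ge\sqrt{a_+\Lambda D_\ell}$.

By (2),
$$\mu_\ell(R)-\mu_{\ell+1}(R)=\int\mathbb E\big[R(z\odot h)-R(z\odot h')\big]\,\nu(dz).$$
Here $\nu\ge_{\rm B}Q\mu_{\ell-1}=\mu_\ell$, so $\nu(R)\le\mu_\ell(R)$. It therefore suffices to bound the integrand by $\delta R(z)$.

Any $R\in\mathcal R$ is non-negative and superadditive on $\mathbb R_+^q$, hence increasing. Thus
$$R(z\odot h)-R(z\odot h')\le\frac{\|h'-h\|_\infty}{a_-}\,R(z\odot h)\le\frac{a_+}{a_-}\,\|h'-h\|_\infty\,R(z).$$
With (13), this proves the claim for $\mathcal R$.

For $R=V_{w,g}$, put $p=w\odot z$ and $\bar g=\langle p\odot g,h\rangle/\langle p,h\rangle$. By (4), the integrand equals
$$\mathbb E\,\frac{\big(\sum_ip_i(h_i'-h_i)(g_i-\bar g)\big)^2}{\langle p,h'\rangle}.$$
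By Cauchy–Schwarz, this is at most
$$\mathbb E\Big[R(z\odot h)\,\frac{\sum_ip_i(h_i'-h_i)^2/h_i}{\langle p,h'\rangle}\Big]\le\frac{a_+}{a_-^2}\,R(z)\,\mathbb E\|h'-h\|_\infty^2\le\Lambda D_\ell\,R(z).$$

*Step 2: $\mu_\ell$ bounds every iterate at a lower label rate.* Suppose that (14) holds on $\mathcal V$ or on $\mathcal R$, with $\delta\le\alpha$. Since $\iota(R)=0$, for $R$ in that class we have
$$(Q_{\alpha-\delta}\,\mu_\ell)(R)=\frac{1-\alpha+\delta}{1-\alpha}\,\mu_{\ell+1}(R)\ge\frac{1-\alpha+\delta(\alpha-\delta)}{1-\alpha}\,\mu_\ell(R)\ge\mu_\ell(R).$$
So $Q_{\alpha-\delta}\mu_\ell\le\mu_\ell$ in the corresponding order. Also $\eta_{\alpha-\delta}\le\mu_\ell$. By Lemma 4.2, $Q_{\alpha-\delta}^n\eta_{\alpha-\delta}\le\mu_\ell$ for every $n$. Letting $n\to\infty$ gives
$$H_\alpha(\ell)\le H_{\alpha-\delta}(\infty)\ \text{ if }\delta\ge\Lambda D_\ell,\qquad\mathcal E_\alpha(\ell)\le\mathcal E_{\alpha-\delta}(\infty)\ \text{ if }\delta^2\ge a_+\Lambda D_\ell. \tag{15}$$
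Since $\sum_jD_j\le\log q$, some $j\le\ell$ has $D_j\le(\log q)/\ell$. Applying (15) at $j$ proves part 1, because $H$ and $\mathcal E$ are non-increasing in depth.

*Step 3: most label rates.* Let $\bar H(\alpha)=H_\alpha(\infty)$ for $\alpha\ge0$, and $\bar H(\alpha)=\log q$ for $\alpha<0$. This function is non-increasing, with total drop at most $\log q$. Put $M=2(\log q)/\tau$. The Hardy–Littlewood maximal inequality on the line, which holds with constant $2$, shows that outside a set of $\alpha$ of measure at most $\tau$,
$$\bar H(\alpha-\delta)-\bar H(\alpha)\le M\delta\qquad\text{for all }\delta\ge0 .$$
Fix such an $\alpha$ and let $G_\ell=H_\alpha(\ell)-H_\alpha(\infty)$. We have $H_\alpha(\ell)\le\bar H(\alpha-\Lambda D_\ell)$, by (15) if $\Lambda D_\ell\le\alpha$ and trivially otherwise. Hence
$$G_\ell\le M\Lambda D_\ell=M\Lambda\,(G_{\ell-1}-G_\ell).$$
Iterating from $G_0\le\log q$ gives the geometric bound. Finally, Pinsker's inequality gives
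$$\mathcal E(\ell)-\mathcal E(\infty)\le\mathbb E\,\mathrm{TV}(x_\infty,x_\ell)\le\sqrt{G_\ell/2}.\qquad\square$$

## 5 Discussion and open problems

**Design implications.** The logarithmic rule of [3] holds at almost every label rate, for any number of classes and any features. Under Assumption 1 its exact constant is $1/\log(1/\kappa_*)$. This constant diverges like $(t_c-t)^{-k/(k+1)}$ as a transition is approached from below, so criticality also affects nearby models. A small Kesten–Stigum ratio gives no bound on it. A guarantee uniform over features is available if a small surplus of labels is allowed.

**What is missing.** For discrete features, or none, Theorem 3.6 shows only that the exceptional label rates form a null set. Our proof of finiteness needs the compactness supplied by a density. We also require all entries of $A$ to be positive, which excludes planted colouring. We do not know whether the exchange rate $\ell^{-1/2}$ for classification error can be improved to $\ell^{-1}$. Finally, our rates concern risks, and we do not determine the decision-flip probabilities measured in [3].

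## Appendix A. Critical models of every order: proof of Theorem 3.4

We first design a scalar recursion with a degenerate fixed point in the large-degree limit. We then adjust the features so that the degeneracy holds exactly at a finite degree.

### A.1 The model and its large-degree limit

For small $p>0$, put
$$\pi=(p,1-p),\qquad\chi=(1-p,-p),\qquad\sigma^2=p(1-p),\qquad\lambda=\log(1/p),\qquad\beta=\sqrt\lambda/\sigma .$$
For $\varepsilon>0$ small depending on $p$, let
$$a_{ij}=\varepsilon^{-2}(1+\varepsilon\beta\chi_i\chi_j).$$
Both classes have expected degree $\varepsilon^{-2}$. The Kesten–Stigum ratio is $\kappa=\lambda\sigma^2$, which tends to zero with $p$.

The feature is the pair
$$\big(U,\ \sqrt{\lambda(2-U)}\,\mathbf 1_{y=1}+Z\big),$$
where $Z$ is standard normal, $U$ has a density $\omega$ supported in $[-1,\frac32]$, and $y,U,Z$ are independent. Assumption 1 holds.

Define the *overlap*
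$$S(\mu)=\sigma^{-2}\int(x_1-p)^2\,\mu(dx).$$
It is linear in $\mu$ and increasing in the Blackwell order, with $S(\delta_\pi)=0$ and $S(\iota)=1$. Let $W_\omega(S)$ be the law of the posterior given one such feature, with $\lambda(2-U)$ replaced by $\lambda(2-U+S)$, and given the label with probability $\alpha$. It is affine in $\omega$ and extends holomorphically to $\operatorname{Re}S>-\frac12$.

**Lemma A.1.** For fixed $p$ there is $r_0>0$ such that
$$\|Q\mu-W_\omega(S(\mu))\|\to0\qquad\text{as }\varepsilon\to0 .$$
The convergence is uniform over complex measures $\mu$ with $\int x\,d\mu=\pi$ within distance $r_0$ of $\mathcal P$, and over complex $\omega$ in bounded subsets of $L^1[-1,\frac32]$.

*Proof.* By linearity, it suffices to take $\alpha=0$ and a fixed value $v=\lambda(2-U)\in[\lambda/2,3\lambda]$, with bounds uniform in $v$.

View the measure $\pi_i^{-1}x_i\,(Q\mu)(dx)$ in the coordinate $\log\frac{x_1\pi_2}{x_2\pi_1}$. Apply (1) to the multiplicative function $x_i(x_1/x_2)^{\mathrm it}$. This shows that the Fourier transform of the measure is
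$$\exp\Big(\tfrac v2(\pm\mathrm it-t^2)+\int K_\varepsilon(t,x)\,\mu(dx)\Big),$$
with sign $+$ for $i=1$ and $-$ for $i=2$. Here, with $m=x_1-p$,
$$K_\varepsilon=\varepsilon^{-2}(1+\varepsilon\beta\chi_im)(e^{\mathrm itl}-1)-\frac{\mathrm it\beta m}{\varepsilon},\qquad l=\log\frac{1+\varepsilon\beta\chi_1m}{1+\varepsilon\beta\chi_2m}.$$
The subtracted term integrates to zero against $\mu$. Taylor's formula gives
$$l=\varepsilon\beta m-\tfrac12\varepsilon^2\beta^2m^2(\chi_1+\chi_2)+O(\varepsilon^3).$$
It follows that $|K_\varepsilon|+|\partial_tK_\varepsilon|\le C(1+t^2)$, and that
$$K_\varepsilon\to\tfrac12\beta^2m^2(\pm\mathrm it-t^2).$$
This convergence, and that of the $t$-derivative, is uniform in $x$ and locally uniform in $t$. The limiting transform is the Gaussian one with $v$ replaced by $v+\lambda S(\mu)$.

Since $\operatorname{Re}K_\varepsilon\le0$, the real part of the exponent is at most $-\lambda t^2/4+Cr_0(1+t^2)$. Choose $r_0$ with $Cr_0\le\lambda/8$. By dominated convergence, the transforms converge in $H^1(\mathbb R)$, uniformly in $\mu$ and $v$. The inequality $\|f\|_{L^1}\le C'\|\hat f\|_{H^1}$ completes the proof. $\square$

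### A.2 Designing the scalar recursion

Let $S_0=(1+\alpha)/2$. Choose a smooth non-decreasing function $G_0:\mathbb R\to[\alpha,1]$ such that:

- $G_0=\alpha$ on $(-\infty,-1]$ and $G_0=1$ on $[\frac32,\infty)$;
- $G_0(S)>S$ on $[0,S_0)$;
- $G_0(S_0-s)=S_0-s+s^{k+1}$ for small $|s|$.

Let $\psi$ be a smooth cutoff, equal to one near $0$ and compactly supported in $\{s:G_0'(S_0-s)>0\}$. For $\vartheta\in\mathbb R^{k+1}$, put
$$G_\vartheta(S_0-s)=G_0(S_0-s)+\psi(s)\sum_{j=0}^k\vartheta_js^j,\qquad\omega_\vartheta=\frac{G_\vartheta'}{1-\alpha}.$$
For small $\vartheta$, the function $\omega_\vartheta$ is a probability density. Write $W_\vartheta=W_{\omega_\vartheta}$.

Let $\Gamma_p(r)\in[0,1]$ be the overlap from one Gaussian observation with signal-to-noise ratio $\lambda r$. It equals $(\mathbb E[x_1\mid y=1]-p)/(1-p)$. Given $y=1$, the posterior log-odds are
$$\log\tfrac p{1-p}+\tfrac12\lambda r+\sqrt{\lambda r}\,Z .$$
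So $\Gamma_p(r)\to\mathbf 1_{r>2}$ as $p\to0$, for $r\neq2$. Consequently
$$S(W_\vartheta(S))=\alpha+\int\Gamma_p(r)\,G_\vartheta'(2+S-r)\,dr\ \longrightarrow\ G_\vartheta(S).$$
The convergence holds for all derivatives, uniformly for $S\in[0,1]$ and bounded $\vartheta$.

Define
$$B^0(s,\vartheta)=S\big(W_\vartheta(S_0-s)\big)-(S_0-s).$$
Its Taylor coefficients of orders $0,\dots,k$ at $s=0$ form an affine function of $\vartheta$, which tends to the identity as $p\to0$. For small $p$, this function is invertible and has a zero $\vartheta^\circ$, and $\vartheta^\circ\to0$ as $p\to0$.

Thus $B^0(s,\vartheta^\circ)$ converges in $C^{k+1}$ to $G_0(S_0-s)-(S_0-s)$. Using Taylor's formula near $0$ and uniform convergence elsewhere, we can fix $p$ so small that $\kappa<\kappa_0$ and
$$B^0(\cdot,\vartheta^\circ)\ \text{ vanishes to order exactly }k+1\text{ at }0\text{ and is positive on }(0,S_0]. \tag{16}$$
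Put $\mu^\circ=W_{\vartheta^\circ}(S_0)\in\mathcal P$. It has overlap $S_0$.

### A.3 Passing to finite degree

*Step 1: a degenerate fixed point.* Consider the following equations for $(\mu,B)\in\mathcal A\times\mathbb R$:
$$Q\mu-\mu=B\,\xi^\sharp,\qquad S(\mu)=S_0-s, \tag{17}$$
where $\xi^\sharp=\iota-\delta_\pi$, so that $S(\xi^\sharp)=1$.

If $Q$ is replaced by its limit $W_\vartheta\circ S$, the solution has $B=B^0(s,\vartheta)$. At $(s,\vartheta)=(0,\vartheta^\circ)$ the solution is $(\mu^\circ,0)$, and the linearization there is
$$(\xi,B)\mapsto\big(S(\xi)\,W'_{\vartheta^\circ}(S_0)-\xi-B\xi^\sharp,\ \ S(\xi)\big).$$
This map is invertible. The second component determines $S(\xi)$. Applying $S$ to the first component then determines $B$, and hence $\xi$.

By Lemma A.1 and Cauchy's estimates, $Q$ converges to $W_\vartheta\circ S$ together with its derivatives, on a fixed complex neighbourhood of $(\mu^\circ,\vartheta^\circ)$. The implicit function theorem therefore applies uniformly for small $\varepsilon$. It gives a solution $(\mu^\varepsilon,B^\varepsilon)(s,\vartheta)$ of (17), unique in a fixed neighbourhood of $(\mu^\circ,0)$. This solution is holomorphic in a fixed neighbourhood of $(0,\vartheta^\circ)$ and real for real arguments. It converges uniformly to the limiting solution.

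The first $k+1$ Taylor coefficients of $B^\varepsilon$ in $s$ converge, in $C^1$ as functions of $\vartheta$, to an invertible affine map. So they vanish at some real $\vartheta^\varepsilon\to\vartheta^\circ$. By (16) and Rouché's theorem, $s=0$ is the only zero of $B^\varepsilon(\cdot,\vartheta^\varepsilon)$ in a fixed disc, and its order is exactly $k+1$.

From now on, take the features given by $\vartheta^\varepsilon$. Then $\mu^*=\mu^\varepsilon(0,\vartheta^\varepsilon)$ is a fixed point of $Q$ with overlap $S_0$, and $\mu^*\to\mu^\circ$ as $\varepsilon\to0$.

*Step 2: $\mu^*$ is a probability measure.* Let $\mu\in\mathcal P$ have overlap $S_0$. Let $\Pi\mu\in\mathcal P$ be the mixture of $Q\mu$ with $\iota$ or with $\delta_\pi$ that has overlap $S_0$. Then
$$\|\Pi\mu-Q\mu\|\le C\,|S(Q\mu)-S_0|=C\,|S(Q\mu-Q\mu^*)|,$$
with $C$ independent of $\varepsilon$. Near $\mu^\circ$, the derivative of $Q$ along $\ker S$ tends to zero with $\varepsilon$. So for small $\varepsilon$ and $\mu$ in a fixed ball around $\mu^*$,
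$$\|\Pi\mu-\mu^*\|\le C'\|Q\mu-Q\mu^*\|\le\tfrac12\|\mu-\mu^*\| .$$
The iterates $\Pi^n\mu^\circ$ lie in $\mathcal P$ and converge to $\mu^*$. Hence $\mu^*\in\mathcal P$.

*Step 3: $\mu^*=\mu_\infty$.* Lemma 4.3(4) gives $S(\mu_\infty)\le S_0$. Put $s=S_0-S(\mu_\infty)\in[0,S_0]$. Since $\mu_\infty$ is a fixed point, Lemma A.1 shows that $B^0(s,\vartheta^\circ)\to0$ as $\varepsilon\to0$. By (16), $s\to0$, and Lemma A.1 then gives $\mu_\infty\to\mu^\circ$.

So for small $\varepsilon$, the pair $(\mu_\infty,0)$ is the locally unique solution of (17) at this $s$. Thus $B^\varepsilon(s,\vartheta^\varepsilon)=0$. It follows that $s=0$ and $\mu_\infty=\mu^*$.

*Step 4: the order.* Fix such an $\varepsilon$. Differentiate (17) at $s=0$, where $\partial_sB^\varepsilon=0$. This shows that $\partial_s\mu^\varepsilon$ is fixed by $DQ(\mu_\infty)$. It is non-zero, because its overlap is $-1$. So $\kappa_*\ge1$, and Theorem 3.1 shows that the model is critical of some order $k'$.

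Apply Lemma 4.7 to the family $\mu^\varepsilon(s,\vartheta^\varepsilon)$, with $\xi=\xi^\sharp$. It gives
$$|B^\varepsilon(s,\vartheta^\varepsilon)|\asymp\|\mu^\varepsilon(s,\vartheta^\varepsilon)-\mu_\infty\|^{k'+1}\asymp|s|^{k'+1}.$$
Hence $k'=k$. $\square$

## Appendix B. The planted partition model: proof of Proposition 3.5

All the measures $\mu_\ell$ are invariant under permutations of the classes. For such a measure $\mu$, put
$$S(\mu)=\frac{q\int|x|^2\,d\mu-1}{q-1},\qquad m_i=qx_i-1 .$$
Then $(Ax)_i=\Delta(1+\gamma m_i)$ and $\int m_im_j\,d\mu=S(\mu)\,(q\mathbf 1_{i=j}-1)$.

Fix $q$ and let $\Delta\to\infty$, so that $\gamma\to0$. Given $y_o=1$, the children contribute the log-likelihood vector $\big(\sum\log(1+\gamma m_i)\big)_i$, where the sum runs over the children. This vector is compound Poisson with jumps $O(\gamma)$. Its mean and covariance are
$$\kappa\int\big(m_1m_i-\tfrac12m_i^2\big)\,d\mu+O(\gamma),\qquad\kappa\int m_im_j\,d\mu+O(\gamma).$$
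Add the feature and work modulo the all-ones vector. By the central limit theorem, the total is asymptotically $N(ve_1,vI)$, where
$$v=1+\kappa qS(\mu)=1+4S(\mu)\log q .$$
Let $\Gamma_q(v)$ be the overlap of this Gaussian channel, which is increasing in $v$. Uniformly in $\mu$ and $\alpha$,
$$S(Q_\alpha\mu)=\alpha+(1-\alpha)\,\Gamma_q\big(1+4S(\mu)\log q\big)+o(1).$$

In the Gaussian channel, the true class has posterior weight proportional to $e^{v+\sqrt vZ_1}$. The other classes together have weight proportional to $\sum_{j\ge2}e^{\sqrt vZ_j}$, with $Z_j$ i.i.d. standard normal. Let $q\to\infty$.

- For $v=1+\log q$, the largest term of this sum is $q^{\sqrt2+o(1)}$, while the true weight is $q^{1+o(1)}$. So $\Gamma_q(v)\to0$.
- For $v=1+3\log q$, the sum has mean $q^{5/2+o(1)}$, while the true weight is $q^{3+o(1)}$. So $\Gamma_q(v)\to1$.

Take $q$ large, and then $\Delta$ large. At $\alpha=\frac18$, the condition $S\le\frac14$ holds for $\mu_0$ and is preserved by $Q_\alpha$, so $S(\mu_\infty)\le\frac14$. At $\alpha=\frac45$, we have $S(\mu_\infty)\ge\frac45$. For every $\alpha$, the equality $S(\mu)=\frac34$ implies $S(Q_\alpha\mu)>\frac34$, so $S(\mu_\infty)\neq\frac34$.

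Hence $\alpha\mapsto\mu_\infty^\alpha$ is discontinuous somewhere in $[\frac18,\frac45]$. By Step 3 of the proof of Theorem 3.3, that point is critical of odd order. $\square$
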